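# CROSS-DOMAIN LOSSY COMPRESSION OF GAUSSIAN VECTORS WITH CLASSIFICATION CONSTRAINTS AND LIMITED COMMON RANDOMNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the distortion-rate-perception-classification (DRPC) function for cross-domain compression between two Gaussian laws on $\mathbb R^d$. The covariances need not commute, any family of vector Gaussian classification variables is allowed, and common randomness may be limited to any rate. The answer is a minimization over two $d\times d$ matrices. It also governs the one-shot problem: a single source vector can be coded with every other constraint met exactly and a rate excess of $O(\log(2d\kappa))$, where $\frac12\log\kappa$ is the largest rate assigned to one direction. The order $\log d$ is optimal. The construction steers the information density of a test channel while keeping both of its marginals Gaussian. These results extend the scalar Gaussian theorem of Nguyen, Nguyen and Bose, which is asymptotic and assumes unlimited common randomness, and they correct two of its three branches.

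## 1 INTRODUCTION

Rate-distortion theory measures how well a source can be reproduced from a short description. In restoration problems, the decoder has two further duties. Its output should follow the law of clean signals, although the encoder sees a degraded one, and the output should remain informative about downstream labels. Randomness shared by the encoder and decoder helps with the first duty, but it is itself a resource.

Liu et al. (2022) treated this change of domain as entropy-constrained optimal transport. Nguyen et al. (2026) added a classification constraint. Their Gaussian result, Theorem 4 of that paper, concerns a scalar source, one scalar label, infinite block length and unlimited common randomness. More is known when there are no labels. Xie et al. (2024) solved the scalar problem at every common-randomness rate. Chen et al. (2025) treated vectors with commuting covariances when common randomness is absent or unlimited. Qu et al. (2025) and Wang et al. (2026) handled limited common randomness for vectors whose target law equals the source law. All of these Gaussian characterizations are asymptotic.

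We remove these restrictions together. The contributions are as follows.

• We identify the asymptotic DRPC function for arbitrary Gaussian source and target laws, any family of Gaussian labels, any Wasserstein perception level and any common-randomness rate (Theorem 3).

• We show that the same function describes one-shot coding up to a logarithmic rate excess, with no loss in distortion, perception, classification or common randomness (Theorems 1 and 2). For blocks of length $n$, the excess per letter is $O(\log n/n)$. To our knowledge, this is new for positive finite common-randomness rates even with a scalar source and no labels.

• We derive explicit special cases. In dimension one, classification affects only feasibility. A tradeoff between classification and distortion appears from dimension two onward (Corollary 1).

## 2 SYSTEM MODEL AND ONE-SHOT RESULTS

Logarithms are natural. The source is $X\sim p_X=\mathcal N(\mu_X,\Sigma_X)$ and the target law is $p_Y=\mathcal N(\mu_Y,\Sigma_Y)$. Both are on $\mathbb R^d$, with $\Sigma_X,\Sigma_Y\succ0$. The classification variables, or labels, are

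$$S_j=A_jX+N_j,\qquad N_j\sim\mathcal N(0,\Omega_j),\quad \Omega_j\succ0,\quad j\in\mathcal J .$$

The index set $\mathcal J$ is arbitrary, and each $S_j$ has its own finite dimension. The noises are independent of the source and of all variables of the code. Up to a shift, this covers every label that forms a nondegenerate Gaussian pair with $X$. We write

$$g(K)=\tfrac12\log\det(2\pi eK),\qquad g_j(K)=g(A_jKA_j^\top+\Omega_j).$$

### 2.1 CONSTRAINED OPTIMAL TRANSPORT WITH LIMITED COMMON RANDOMNESS

**Definition 1** (One-shot DRPC function). *A code is a joint law $p_U\,p_X\,p_{Z|X,U}\,p_{\hat Y|Z,U}$, where $U$ is the common randomness, $Z$ is a discrete message and $\hat Y$ is the reconstruction. For $R,P\in[0,\infty)$, $R_c\in[0,\infty]$ and $C=(C_j)_{j\in\mathcal J}$, let*

$$D(R,R_c,P,C)=\inf\ \mathbb E\|X-\hat Y\|^2$$

$$\text{s.t.}\quad H(Z|U)\le R,\quad H(U)\le R_c,\quad W_2^2(p_{\hat Y},p_Y)\le P,\quad h(S_j|\hat Y)\le C_j\ \ (j\in\mathcal J).$$

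*If $R_c=\infty$, then $U$ is unrestricted. An infeasible problem has value $+\infty$.*

With one label, $P=0$ and $R_c=\infty$, this is Definition 2 of Nguyen et al. (2026). Taking $p_Y=p_X$ and $P>0$ gives a Wasserstein perception constraint.

### 2.2 GAUSSIAN VECTOR BOUNDS

For positive semidefinite matrices, let $F(M,N)=\|M^{1/2}N^{1/2}\|_*$, where $\|\cdot\|_*$ is the sum of singular values. Define

$$\tau(K,L)=\|\mu_X-\mu_Y\|^2+\operatorname{tr}\Sigma_X+\operatorname{tr}\Sigma_Y-2F(\Sigma_X-K,\Sigma_Y-L),$$

$$\Phi_P(K,L)=\operatorname{tr}K+\Big(\sqrt{\tau(K,L)-\operatorname{tr}K}-\sqrt P\Big)_+^2 .$$

In particular, $\Phi_0=\tau$. The matrices $K$ and $L$ play the role of error covariances, for estimating the source and the target from $(Z,U)$.

**Definition 2** (Gaussian program).

$$D^{(G)}(R,R_c,P,C)=\min_{0\prec K\preceq\Sigma_X,\ \ 0\preceq L\preceq\Sigma_Y}\ \Phi_P(K,L)\tag{1}$$

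$$\text{s.t.}\quad \det K\ge e^{-2R}\det\Sigma_X,\quad \det L\ge e^{-2(R+R_c)}\det\Sigma_Y,\quad g_j(K)\le C_j\ \ (j\in\mathcal J).$$

The feasible set is compact, so the minimum is attained whenever that set is nonempty.

**Theorem 1.** *For all parameters, $D(R,R_c,P,C)\ge D^{(G)}(R,R_c,P,C)$.*

*Proof.* See Appendix A.2. □

The main result is the matching upper bound.

**Theorem 2.** *There is an absolute constant $c$ with the following property. If $(K,L)$ is feasible in (1) and $\Sigma_X\preceq\kappa K$, then*

$$D\big(R+c\log(2d\kappa),\,R_c,\,P,\,C\big)\le\Phi_P(K,L).\tag{2}$$

*For a minimizing pair, the right side equals $D^{(G)}(R,R_c,P,C)$.*

*When $R_c<\infty$, the code can have fixed length: $Z$ takes at most $e^R(2d\kappa)^c$ values and $U$ is uniform on $\lfloor e^{R_c}\rfloor$ values. When $R_c=\infty$, the excess $c\log(2d\kappa)$ may also be replaced by $\log(1+R)+4$.*

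*Proof.* See Appendix A.3. □

Given $d$ and $\kappa$, the excess is uniform in $R_c$, $P$, the target law and the labels. If the rate in each direction is bounded, the excess is $O(\log d)$, whereas $R$ is typically of order $d$.

**Remark 1.** *A small tolerance removes $\kappa$. For $0<\epsilon\le1$, replace $K$ by $(1-\epsilon)K+\epsilon\Sigma_X$. The excess becomes $c\log(2d/\epsilon)$. By the homogeneity of $F$ and (6) below, the distortion grows by at most $\epsilon\operatorname{tr}(\Sigma_X+\Sigma_Y)$. By concavity of $g_j$, the $j$th classification loss grows by at most $\frac\epsilon2\operatorname{tr}(\Omega_j^{-1}A_j\Sigma_XA_j^\top)$.*

As in classical lossy coding, a logarithmic excess is unavoidable.

**Proposition 1.** *Fix $r>0$. Let $p_X=p_Y=\mathcal N(0,I_d)$ with $d\ge3$, and take $R=dr$, $R_c=\infty$, $P=0$ and no labels. Every code with $\hat Y\sim p_Y$ and distortion at most $D^{(G)}$ has $H(Z|U)\ge R+\frac12\log d-O_r(1)$.*

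*Proof.* See Appendix A.4. □

## 3 SYSTEM MODEL AND ASYMPTOTIC RESULTS

### 3.1 THE ASYMPTOTIC DRPC FUNCTION

**Definition 3** (Asymptotic DRPC function). *Apply Definition 1 to i.i.d. blocks $X^n$ and $S_j^n$, with target $p_Y^{\otimes n}$ and budgets $nR,nR_c,nP,nC_j$. Let $D_n(R,R_c,P,C)$ be the resulting value divided by $n$, and set*

$$D^{(\infty)}(R,R_c,P,C)=\lim_{\epsilon\downarrow0}\ \inf_n D_n(R+\epsilon,R_c,P,C).$$

*Define $D^{(\infty)}_{\rm let}$ in the same way, with the letterwise constraints $\sum_i h(S_{j,i}|\hat Y_i)\le nC_j$ in place of $h(S_j^n|\hat Y^n)\le nC_j$.*

The letterwise constraint is the stronger one, and it is the one used by Nguyen et al. (2026).

**Theorem 3.** *For all parameters, $D^{(\infty)}=D^{(G)}$. If a minimizer of (1) satisfies $\Sigma_X\preceq\kappa K$, then for every $n$,*

$$D_n\Big(R+\frac{c\log(2nd\kappa)}n,R_c,P,C\Big)\le D^{(G)}(R,R_c,P,C)\le D_n(R,R_c,P,C).\tag{3}$$

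*For $R_c=\infty$, also $D^{(\infty)}_{\rm let}=D^{(G)}$. For finite $R_c$, $D^{(G)}\le D^{(\infty)}_{\rm let}\le D$, so (2) holds for the letterwise function as well.*

*Proof.* See Appendix A.5. □

**Remark 2.** *With scalar labels, (1) is a convex program, since the label constraints are linear in $K$. With vector labels, every local minimum is still global. Given two feasible pairs, interpolate $L$ linearly and $K$ by the weighted geometric mean $K_t=K_0\#_tK_1$. The standard inequalities for this mean (Ando, 1979) give*

$$K_t\preceq(1-t)K_0+tK_1,\qquad A_jK_tA_j^\top+\Omega_j\preceq(A_jK_0A_j^\top+\Omega_j)\,\#_t\,(A_jK_1A_j^\top+\Omega_j).$$

*Since $\log\det$ is affine along geometric means, the path is feasible. The objective is convex and increasing (Appendix A.1), so along the path it lies below the linear interpolation of its end values.*

### 3.2 EXPLICIT EXPRESSIONS

**Corollary 1.** *Let $P=0$.*

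*(a) Let $d=1$, with one scalar label $S$ whose squared correlation with $X$ is $\gamma$. Put $C_0=h(S)+\frac12\log\big(1-\gamma(1-e^{-2R})\big)$. Then*

$$D^{(G)}=\begin{cases}(\mu_X-\mu_Y)^2+\sigma_X^2+\sigma_Y^2-2\sigma_X\sigma_Y\sqrt{(1-e^{-2R})(1-e^{-2(R+R_c)})},&C\ge C_0,\\ +\infty,&C<C_0.\end{cases}$$

*(b) Let $d\ge2$, $p_X=p_Y=\mathcal N(0,I_d)$ and $R_c=\infty$. Let the only label $S$ be a noisy copy of the first coordinate, with squared correlation $\gamma\in(0,1)$. Put $a=\min\{e^{-2R/d},\,1-(1-e^{2(C-h(S))})/\gamma\}$. The problem is infeasible if $a<e^{-2R}$. Otherwise,*

$$D^{(G)}=2d-2\sqrt{1-a}-2(d-1)\sqrt{1-(e^{-2R}/a)^{1/(d-1)}}.$$

*(c) Suppose there are no labels, and let $\lambda_i$ be the singular values of $\Sigma_X^{1/2}\Sigma_Y^{1/2}$. Then*

$$D^{(G)}=\|\mu_X-\mu_Y\|^2+\operatorname{tr}(\Sigma_X+\Sigma_Y)-2\max\sum_i\lambda_i\sqrt{(1-e^{-2r_i})(1-e^{-2r_i'})},$$

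*where the maximum is over $r_i,r_i'\in[0,\infty]$ with $\sum r_i\le R$ and $\sum r_i'\le R+R_c$.*

*Proof.* See Appendix A.6. □

At $R_c=\infty$, part (a) confirms the second branch of Theorem 4 in Nguyen et al. (2026). The first branch of that theorem assigns a finite distortion to values $C<C_0$, where no code exists; the coupling used there exceeds the rate budget. The third branch, with distortion zero, cannot occur at finite rate.

### 3.3 GAUSSIAN OPTIMALITY UNDER KULLBACK-LEIBLER PERCEPTION

**Corollary 2.** *Let $Y\in\mathbb R^d$ be any reconstruction with a nonsingular covariance matrix and $I(X;Y)<\infty$. There is a reconstruction $Y_G$, jointly Gaussian with $X$ and with the mean and covariance of $Y$, such that*

$$\mathbb E\|X-Y_G\|^2\le\mathbb E\|X-Y\|^2,\qquad I(X;Y_G)\le I(X;Y),\qquad h(S_j|Y_G)\le h(S_j|Y)\ \ (j\in\mathcal J).$$

*Proof.* See Appendix A.6. □

Among laws with a given mean and covariance, the Gaussian minimizes $D_{\rm KL}(\cdot\|p_X)$. Jointly Gaussian reconstructions therefore solve the single-letter problem with Kullback-Leibler perception in every dimension. This extends that case of Theorem 6 in Nguyen et al. (2026).

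The cross-covariance must be allowed to change, contrary to their Lemma A.3. For a standard normal $X$, the variable $\mathbf 1\{|X|>1\}$ is informative about a correlated label. Its Gaussian counterpart with the same cross-covariance is independent of that label.

## 4 RELATED WORKS

Saldi et al. (2015) and Wagner (2022) characterized output-constrained coding with limited common randomness; their two information constraints correspond to the two determinant constraints in (1). Gaussian evaluations were given by Xie et al. (2024), Chen et al. (2025), Qu et al. (2025) and Wang et al. (2026). Corollary 1(c) removes the commutativity assumption from the rate-constrained results of Chen et al. (2025). Its case $R_c=\infty$ also follows from Gaussian entropic transport (Janati et al., 2020). The dependence on $P$ comes from the interpolating decoder of Freirich et al. (2021), as in Qu et al. (2025). Classification constraints in the form of conditional entropy were studied for scalar sources by Wang et al. (2024).

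The converse uses a Gaussian extremal inequality whose weighted-sum form is due to Liu et al. (2017). Stiles & Wornell (2026) applied that form to a multitask information bottleneck, and Aras & Courtade (2022) proved related Gaussian comparisons. We prove the version we need by the Fisher-information method of Carlen & Cordero-Erausquin (2009), and do not count it as a contribution.

Our codebooks follow the soft-covering approach of Hayashi (2006) and Cuff (2013). With jointly Gaussian test channels, that approach pays for the fluctuations of the information density, which are of order $\sqrt d$. Lemma A.4 suppresses these fluctuations and is the main new ingredient. Controlling accumulated information density appears in a different setting, channel coding with feedback, in Wagner et al. (2020). The logarithmic excess for $R_c=\infty$ follows from Li & El Gamal (2018). Proposition 1 is a Gaussian counterpart of the redundancy bound of Zhang et al. (1997).

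## 5 CONCLUSION

One matrix program describes cross-domain compression of Gaussian vectors under constraints on rate, common randomness, perception and classification. It is exact for long blocks, and accurate to a logarithmic rate excess for a single vector. Two questions remain. We do not know whether the term $\log\kappa$ in (2) is necessary. With letterwise classification and finite common randomness, we have determined the tradeoff only up to the excess in (2).

## REFERENCES

T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.*, 1979.

E. Aras and T. A. Courtade. Entropy inequalities and Gaussian comparisons. arXiv:2206.14182, 2022.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

J. Chen, J. Wang, R. Li, H. Zhou, W. Dong, H. Liu, and Y. Yu. Constrained Gaussian Wasserstein optimal transport with commutative covariance matrices. arXiv:2503.03744, 2025.

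P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

D. Freirich, T. Michaeli, and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

H. Janati, B. Muzellec, G. Peyré, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

H. Liu, G. Zhang, J. Chen, and A. Khisti. Lossy compression with distribution shift as entropy constrained optimal transport. *ICLR*, 2022.

J. Liu, T. A. Courtade, P. Cuff, and S. Verdú. Information-theoretic perspectives on Brascamp-Lieb inequality and its reverse. arXiv:1702.06260, 2017.

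N. Nguyen, T. Nguyen, and B. Bose. Cross-domain lossy compression via rate- and classification-constrained optimal transport, 2026.

I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.*, 1982.

X. Qu, J. Chen, L. Yu, and X. Xu. Rate-distortion-perception theory for the quadratic Wasserstein space. arXiv:2504.17236, 2025.

N. Saldi, T. Linder, and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.

N. Stiles and G. W. Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

A. B. Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.

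A. B. Wagner, N. V. Shende, and Y. Altuğ. A new method for employing feedback to improve coding performance. *IEEE Trans. Inf. Theory*, 2020.

W. Wang, S. Shao, R. Li, J. Qian, J. Chen, and B. Xia. Rate-distortion-perception tradeoff for vector Gaussian sources with limited common randomness: Exact characterization and approximate universality. arXiv:2611.04693, 2026.

Y. Wang, Y. Wu, S. Ma, and Y.-J. A. Zhang. Task-oriented lossy compression with data, perception, and classification constraints. arXiv:2405.04144, 2024.

L. Xie, L. Li, J. Chen, and Z. Zhang. Output-constrained lossy source coding with application to rate-distortion-perception theory. arXiv:2403.14849, 2024.

Z. Zhang, E.-H. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion, Part I: Known statistics. *IEEE Trans. Inf. Theory*, 1997.

# Supplementary Material

## A THEORETICAL RESULTS

### A.1 STANDARD FACTS

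For random vectors with $\mathbb E\,aa^\top=M$ and $\mathbb E\,bb^\top=N$, Olkin & Pukelsheim (1982) give

$$\mathbb E\langle a,b\rangle\le F(M,N).\tag{4}$$

Equality is attained by $a=BW$ and $b=B'W$ with $W\sim\mathcal N(0,I_d)$. Here $B=M^{1/2}O$ and $B'=N^{1/2}O'$, where $O,O'$ are the orthogonal factors in a singular value decomposition of $M^{1/2}N^{1/2}$. We call $B,B'$ *aligned factors* of $M,N$. Adding independent optimal pairs gives

$$F(M+M',N+N')\ge F(M,N)+F(M',N').\tag{5}$$

Also $F(\alpha M,\beta N)=\sqrt{\alpha\beta}\,F(M,N)$, so $F$ is increasing and jointly concave. Polar decomposition gives $F(BB^\top,B'B'^\top)=\|B^\top B'\|_*$ for all square $B,B'$.

Since $2F(M,N)\le\operatorname{tr}(M+N)$, we have $\tau(K,L)\ge\operatorname{tr}K$. For $t\ge x\ge0$, elementary maximization gives

$$\varphi_P(x,t):=x+(\sqrt{t-x}-\sqrt P)_+^2=\sup_{0\le\beta<1}\Big\{(1-\beta)x+\beta t-\frac{\beta P}{1-\beta}\Big\}.\tag{6}$$

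Thus $\varphi_P$ is convex and increasing in both arguments. Consequently $\Phi_P(K,L)=\varphi_P(\operatorname{tr}K,\tau(K,L))$ is convex, and increasing in the matrix order.

We also use three published results.

• **Brenier's theorem** (Villani, 2009, Theorem 9.4). If $V,Y$ have finite second moments, $Y$ has a density and their coupling is $W_2$-optimal, then $V=\nabla\psi(Y)$ almost surely for a convex $\psi$.

• **Talagrand's inequality** (Talagrand, 1996). For every law $q$ on $\mathbb R^d$, $W_2^2(q,\mathcal N(0,I))\le2D_{\rm KL}(q\|\mathcal N(0,I))$.

• **Strong functional representation** (Li & El Gamal, 2018). If $I(X;W)<\infty$, there are $U$ independent of $X$ and a discrete function $Z$ of $(X,U)$ such that $W$ is a function of $(Z,U)$ and $H(Z|U)\le I(X;W)+\log(1+I(X;W))+4$. Their bound in bits implies this bound in nats.

### A.2 PROOF OF THEOREM 1

We begin with two lemmas. For $K\succ0$, put $G_j=2\nabla g_j(K)=A_j^\top(A_jKA_j^\top+\Omega_j)^{-1}A_j$.

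**Lemma A.1.** *Let finitely many weights $\nu_j\ge0$ satisfy $\sum_j\nu_jG_j\preceq\lambda K^{-1}$. If $V$ has finite second moments and is independent of the $N_j$, then*

$$\sum_j\nu_jD_{\rm KL}\big(A_jV+N_j\,\big\|\,\mathcal N(0,A_jKA_j^\top+\Omega_j)\big)\le\lambda\,D_{\rm KL}\big(V\,\|\,\mathcal N(0,K)\big).$$

*Proof of Lemma A.1.* Whiten all the reference Gaussians. The channels become $B_jV+N_j'$, with $N_j'\sim\mathcal N(0,I-B_jB_j^\top)$ and $\sum_j\nu_jB_j^\top B_j\preceq\lambda I$.

Let $V_t=e^{-t}V+\sqrt{1-e^{-2t}}\,\Gamma$, with $\Gamma$ an independent standard Gaussian. Its relative score $\varrho_t$ is the gradient of its log-density relative to $\mathcal N(0,I)$. De Bruijn's identity states that

$$D_{\rm KL}(V\|\mathcal N(0,I))=\int_0^\infty\mathbb E\|\varrho_t(V_t)\|^2\,dt.$$

The relative score is characterized by

$$\mathbb E[\langle V_t,\psi(V_t)\rangle-\operatorname{div}\psi(V_t)]=\mathbb E\langle\varrho_t(V_t),\psi(V_t)\rangle$$

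for smooth bounded fields $\psi$ with bounded derivative. Apply this to $v\mapsto B_j^\top\psi(B_jv+N_j')$, and add Gaussian integration by parts for $N_j'$. The two derivative terms have coefficients $B_jB_j^\top$ and $I-B_jB_j^\top$, so they sum to $\operatorname{div}\psi$. Hence $B_jV_t+N_j'$ has relative score $\mathbb E[B_j\varrho_t(V_t)\,|\,B_jV_t+N_j']$.

By Jensen's inequality, the $\nu$-weighted sum of the mean squares of these scores is at most $\lambda\,\mathbb E\|\varrho_t(V_t)\|^2$. Comparing noise covariances shows that $B_jV_t+N_j'$ has the law of the same evolution started from $B_jV+N_j'$. Integrating in $t$ proves the lemma. □

**Lemma A.2.** *Let $(X,W)$ be independent of the label noises, with $h(X|W)>-\infty$. Let $\Lambda=\operatorname{Cov}(X-\mathbb E[X|W])$. There is a matrix $K$ with*

$$0\prec K\preceq\Lambda,\qquad g(K)\ge h(X|W),\qquad g_j(K)\le h(S_j|W)\quad(j\in\mathcal J).$$

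*Proof of Lemma A.2.* Write $h_0=h(X|W)$ and $h_j=h(S_j|W)$. The maximum-entropy bound gives $g(\Lambda)\ge h_0$. By compactness, it suffices to treat a finite nonempty set of labels, with $K\preceq\Lambda$ relaxed to $K\preceq\Lambda+\epsilon I$ for an arbitrary $\epsilon>0$.

Let $K$ minimize $\max_j(g_j-h_j)$ on the compact convex set $\{K':0\prec K'\preceq\Lambda+\epsilon I,\ g(K')\ge h_0\}$. Each $g_j$ is concave and lies below its tangent at $K$. So $K$ remains a minimizer when each $g_j$ is replaced by that tangent. The resulting problem is convex, and $\Lambda+\frac\epsilon2I$ is strictly feasible. Its optimality conditions give a probability vector $\nu$ supported on the maximizing indices, a number $\lambda\ge0$ and a matrix $\Psi\succeq0$ with

$$\sum_j\nu_jG_j+\Psi=\lambda K^{-1},\qquad\lambda(g(K)-h_0)=0,\qquad\operatorname{tr}\Psi(\Lambda+\epsilon I-K)=0 .$$

Apply Lemma A.1 to $X-\mathbb E[X|W]$ conditionally on $W$, and average:

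$$\sum_j\nu_j\Big[g_j(K)-h_j+\tfrac12\operatorname{tr}G_j(\Lambda-K)\Big]\le\lambda\Big[g(K)-h_0+\tfrac12\operatorname{tr}K^{-1}(\Lambda-K)\Big].$$

Therefore $\max_j(g_j(K)-h_j)\le\frac12\operatorname{tr}\Psi(\Lambda-K)=-\frac\epsilon2\operatorname{tr}\Psi\le0$. □

*Proof of Theorem 1.* We prove $D_n\ge D^{(G)}$ for every $n$; the theorem is the case $n=1$. Take a feasible block code and put $T=(Z,U)$. Using fresh randomness, draw $Y^n\sim p_Y^{\otimes n}$ from $\hat Y^n$ so that $\mathbb E\|Y^n-\hat Y^n\|^2\le nP$. Then $X^n\leftrightarrow T\leftrightarrow(\hat Y^n,Y^n)$. Set $\hat X_i=\mathbb E[X_i|T]$ and

$$\Lambda=\frac1n\sum_i\operatorname{Cov}(X_i-\hat X_i)\preceq\Sigma_X,\qquad L=\frac1n\sum_i\operatorname{Cov}(Y_i-\mathbb E[Y_i|T])\preceq\Sigma_Y .$$

**Common-randomness constraint.** If $R_c<\infty$, then $I(Y^n;T)\le H(T)\le n(R+R_c)$. Also $h(Y^n|T)\le ng(L)$, by maximum entropy and concavity of $g$. These give the determinant constraint on $L$. For $R_c=\infty$, that constraint is vacuous.

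**Rate and classification constraints.** Let $Q$ be an independent uniform index, and let $W=(Q,T,X^{Q-1})$. Since $I(X^n;T)\le H(Z|U)\le nR$,

$$h(X_Q|W)=\tfrac1nh(X^n|T)\ge g(\Sigma_X)-R.$$

Data processing and independence of the label noises give

$$nC_j\ge h(S_j^n|T)\ge\sum_ih(S_{j,i}|T,X^{i-1},S_j^{i-1})=n\,h(S_{j,Q}|W).$$

The error covariance of $X_Q$ given $W$ is at most $\Lambda$. Lemma A.2 therefore yields $K\preceq\Lambda$ such that $(K,L)$ is feasible in (1).

**Distortion.** Let $t=\frac1n\mathbb E\|X^n-Y^n\|^2$. Conditional independence and (4), applied to the centered conditional means at index $Q$, give $t\ge\tau(\Lambda,L)$. Orthogonality gives $\frac1n\mathbb E\|\hat X^n-Y^n\|^2=t-\operatorname{tr}\Lambda$. By the triangle inequality in $L^2$ and monotonicity,

$$\tfrac1n\mathbb E\|X^n-\hat Y^n\|^2=\operatorname{tr}\Lambda+\tfrac1n\mathbb E\|\hat X^n-\hat Y^n\|^2\ge\varphi_P(\operatorname{tr}\Lambda,t)\ge\Phi_P(K,L).\qquad\square$$

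### A.3 PROOF OF THEOREM 2

The first lemma reduces the design of a code to two second-moment conditions.

**Lemma A.3.** *Suppose $X\leftrightarrow T\leftrightarrow Y$, where $Y\sim p_Y$,*

$$\operatorname{Cov}(X-\mathbb E[X|T])\preceq K,\qquad\mathbb E\|X-Y\|^2\le\tau(K,L).$$

*Then some decoder $p_{\hat Y|T}$ has $W_2^2(p_{\hat Y},p_Y)\le P$, distortion at most $\Phi_P(K,L)$, and $h(S_j|\hat Y)\le g_j(K)$ for all $j$.*

*Proof of Lemma A.3.* Put $\hat X=\mathbb E[X|T]$, $x=\mathbb E\|X-\hat X\|^2$ and $w=W_2^2(p_{\hat X},p_Y)$. Orthogonality gives $x+w\le\tau(K,L)$. Redraw $Y$ from $\hat X$ using the optimal coupling, and output

$$\hat Y=(1-\alpha)\hat X+\alpha Y,\qquad\alpha=(1-\sqrt{P/w})_+,$$

with $\alpha=0$ if $w=0$. The perception loss is at most $(1-\alpha)^2w\le P$. The distortion is $x+\alpha^2w=\varphi_P(x,x+w)\le\Phi_P(K,L)$.

The output determines $\hat X$. This is clear for $\alpha=0$. For $\alpha>0$, Brenier's theorem gives $\hat X=\nabla\psi(Y)$. The map $y\mapsto(1-\alpha)\nabla\psi(y)+\alpha y$ is strongly monotone, so it has a Lipschitz inverse on its range. In both cases, $h(S_j|\hat Y)\le h(S_j-A_j\hat X)\le g_j(K)$. □

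The second lemma supplies the test channels. Their second moments agree with those of the usual Gaussian channel, but their information density rarely exceeds its Gaussian mean by more than $O(\log(2d))$. From here on, $\theta=1/32$.

**Lemma A.4.** *There is an absolute constant $c_0>0$ with the following property. Let $B$ be a $d\times d$ matrix with $K=\Sigma-BB^\top\succ0$. There is a coupling of $X\sim\mathcal N(0,\Sigma)$ and $W\sim\mathcal N(0,I_d)$, with information density $\imath=\log\frac{p(X,W)}{p(X)p(W)}$, such that:*

*(i) $\mathbb E\,XW^\top=B$;*

*(ii) $\mathbb E\,e^{\theta\imath}\le(2d)^{c_0}e^{\theta(g(\Sigma)-g(K))}$;*

*(iii) $\zeta=K^{-1/2}(\mathbb E[X|W]-BW)$ satisfies $\mathbb E\,\zeta\zeta^\top\preceq I/16$ and $\mathbb E\|\zeta\|^2\le c_0\log(2d)$.*

*Proof of Lemma A.4.* Whiten $X$ and rotate both vectors, using the singular value decomposition of $\Sigma^{-1/2}B$. This leaves $\imath$ unchanged and transforms $\zeta$ orthogonally. We may thus assume $\Sigma=I$ and $B=\operatorname{diag}(\rho_i)$, with $0\le\rho_i<1$. Then $g(\Sigma)-g(K)=\sum_ir(\rho_i)$, where $r(\rho)=-\frac12\log(1-\rho^2)$.

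**Construction.** Set $v_i=1+\frac1{32}\sum_{l>i}\rho_l^2$ for $0\le i\le d$. Since $y\le2\log(1+y)$ on $[0,1]$,

$$\sum_{i=1}^d\frac{\rho_i^2}{v_i}\le64\sum_{i=1}^d\log\frac{v_{i-1}}{v_i}\le64\log(2d).\tag{7}$$

Let all $W_i,\Gamma_i$ be independent standard normals. Starting from $s_0=0$, define successively

$$z_i=\frac{s_{i-1}}{\sqrt{v_i^2+s_{i-1}^2}},\qquad\tilde\rho_i=\rho_i\Big(1-\frac{(1-\rho_i^2)z_i}4\Big),\qquad X_i=\tilde\rho_iW_i+\sqrt{1-\tilde\rho_i^2}\,\Gamma_i,$$

$$\xi_i=\frac{(X_i+W_i)^2}{4(1+\tilde\rho_i)}-\frac{(X_i-W_i)^2}{4(1-\tilde\rho_i)},\qquad\delta_i=\rho_i\xi_i-\frac{\rho_i^2z_i}4,\qquad s_i=s_{i-1}+\delta_i .$$

The state $s_i$ tracks the information overspent so far, and a positive state lowers the next correlation.

With $u=-z_i/4$, we have $1-\tilde\rho_i^2=(1-\rho_i^2)(1-y)$, where $y=2u\rho_i^2+u^2\rho_i^2(1-\rho_i^2)$. Since $\rho\,(2+(1-\rho^2)/4)\le2$ on $[0,1]$, we get $|y|\le2|u|\rho_i\le\frac12$. Hence $0\le\tilde\rho_i<1$. The bound $-\log(1-y)\le y+y^2$ then gives

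$$r(\tilde\rho_i)-r(\rho_i)\le-\tfrac14\rho_i^2z_i+\tfrac5{32}\rho_i^2z_i^2 .\tag{8}$$

**Marginals and part (i).** Given the past $(X^{i-1},W^{i-1})$, the pair $(X_i,W_i)$ is bivariate normal with standard marginals. So $X\sim\mathcal N(0,I)$. Conditionally on the past, $\xi_i$ is half the difference of the squares of two independent standard normals. The $\xi_i$ are therefore i.i.d. and symmetric, each is independent of its past, and

$$\mathbb E\,\xi_i^2=1,\qquad\mathbb E\,e^{t\xi_i}=(1-t^2)^{-1/2}\quad(|t|<1).$$

By induction, $z_i$ is an odd function of $(\xi_1,\dots,\xi_{i-1})$. Thus $\mathbb Ez_i=0$ and $\mathbb EX_iW_i=\mathbb E\tilde\rho_i=\rho_i$. Off-diagonal moments vanish on conditioning on the past of the later coordinate. This proves (i).

Multiplying the conditional bivariate densities also gives

$$\imath=\sum_i\big[r(\tilde\rho_i)+\tilde\rho_i\xi_i\big].\tag{9}$$

**A drift inequality.** Let $f_i(s)=\sqrt{v_i^2+s^2}-v_i$. Then $f_i'(s_{i-1})=z_i$, $|f_i'|\le1$ and $0\le f_i''\le1/v_i$. So the remainder $\omega_i=f_i(s_i)-f_i(s_{i-1})-z_i\delta_i$ satisfies

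$$0\le\omega_i\le\min\{\delta_i^2/(2v_i),\,2|\delta_i|\}.$$

Differentiating $\sqrt{v^2+s^2}-v$ in $v$ gives

$$f_i(s_{i-1})-f_{i-1}(s_{i-1})\le(v_{i-1}-v_i)\Big(1-\sqrt{1-z_i^2}\Big)\le\tfrac1{32}\rho_i^2z_i^2 .$$

Therefore

$$f_i(s_i)-f_{i-1}(s_{i-1})\le-\tfrac7{32}\rho_i^2z_i^2+\rho_iz_i\xi_i+\omega_i .\tag{10}$$

**Part (iii).** We have $\mathbb E\omega_i\le\rho_i^2/v_i$, $f_0(s_0)=0$ and $f_d\ge0$. Taking expectations in (10), summing and using (7) gives $\sum_i\rho_i^2\,\mathbb Ez_i^2=O(\log(2d))$. By construction,

$$\zeta_i=-\tfrac14\rho_i\sqrt{1-\rho_i^2}\ \mathbb E[z_i|W^{i-1}]\,W_i .$$

These coordinates are uncorrelated, and $\mathbb E\zeta_i^2\le\frac1{16}\rho_i^2\,\mathbb Ez_i^2\le\frac1{16}$. This proves (iii).

**Part (ii).** Define

$$\Xi_i=f_i(s_i)+\sum_{l\le i}\big[r(\tilde\rho_l)-r(\rho_l)+\tilde\rho_l\xi_l-\delta_l\big],\qquad\Xi_0=0 .$$

With $b_i=1-(1-\rho_i^2)/4\in[0,1]$, inequalities (8) and (10) give

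$$\Xi_i-\Xi_{i-1}\le-\tfrac1{16}\rho_i^2z_i^2+b_i\rho_iz_i\xi_i+\omega_i .$$

Write $\mathbb E_i$ for expectation given the past. Since $\theta=1/32$,

$$\big(\mathbb E_i\,e^{2\theta b_i\rho_iz_i\xi_i}\big)^{1/2}\le(1-4\theta^2\rho_i^2z_i^2)^{-1/4}\le e^{2\theta^2\rho_i^2z_i^2}=e^{\theta\rho_i^2z_i^2/16}.$$

Next use $e^y\le1+ye^y$, both bounds on $\omega_i$, and $|\delta_i|\le\rho_i(|\xi_i|+1)$:

$$\mathbb E_i\,e^{2\theta\omega_i}\le1+\frac{\theta\rho_i^2}{v_i}\,\mathbb E\Big[(|\xi_i|+1)^2e^{(|\xi_i|+1)/8}\Big]\le e^{2c'\rho_i^2/v_i},$$

where $c'$ is a finite absolute constant. By the Cauchy-Schwarz inequality, $\mathbb E_i\,e^{\theta(\Xi_i-\Xi_{i-1})}\le e^{c'\rho_i^2/v_i}$. Iterating and using (7) gives $\mathbb E\,e^{\theta\Xi_d}\le(2d)^{64c'}$. Finally, $v_d=1$, so (9) gives

$$\imath-\sum_ir(\rho_i)=\Xi_d+s_d-f_d(s_d)\le\Xi_d+1 .$$

This proves (ii). □

*Proof of Theorem 2.* We construct $(X,T,Y)$ satisfying the hypotheses of Lemma A.3, with $T$ known to the decoder. We work with centered $X$ and $Y$. Restoring the means adds $\|\mu_X-\mu_Y\|^2$ to both $\mathbb E\|X-Y\|^2$ and $\tau$.

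**Case 1: $R_c=\infty$.** Take aligned factors $B,B'$ of $\Sigma_X-K$ and $\Sigma_Y$. Let $W\sim\mathcal N(0,I)$, let $X$ be $BW$ plus independent $\mathcal N(0,K)$ noise, and let $Y=B'W$. Then $\mathbb E\|X-Y\|^2=\tau(K,0)\le\tau(K,L)$, so Lemma A.3 applies with $T=W$. Moreover,

$$I(X;W)=g(\Sigma_X)-g(K)\le\min\{R,\tfrac d2\log\kappa\}.$$

Strong functional representation conveys $W$ to the decoder and gives both stated bounds on the excess.

**Case 2: $R_c<\infty$.** Now $L\succ0$. Note that $\kappa\ge1$, and put

$$\eta=\frac1{2d},\qquad\epsilon=\frac1{64d^2\kappa},\qquad k=\min\{d,\lceil16c_0\log(2d)\rceil\},\qquad\bar F=F(\Sigma_X,\Sigma_Y).$$

**Step 1: creating slack.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $K^{1/2}L^{1/2}$. Let $\Pi$ and $\Pi'$ project onto its first $k$ left and right singular vectors. Set $(K_0,L_0)=(K,L)$ and

$$K_1=K-\tfrac12K^{1/2}\Pi K^{1/2},\qquad L_1=L-\tfrac12L^{1/2}\Pi'L^{1/2},\qquad(K_2,L_2)=(1-\eta)(K_1,L_1).$$

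Write $F_l=F(\Sigma_X-K_l,\Sigma_Y-L_l)$. By (5),

$$F_1\ge F_0+\tfrac12\|\Pi K^{1/2}L^{1/2}\Pi'\|_*=F_0+\tfrac12\sum_{i\le k}\sigma_i .$$

Since $K_1\succeq\Sigma_X/(2\kappa)$, we have $\Sigma_X-K_2\succeq(1+\frac\eta{2\kappa})(\Sigma_X-K_1)$. Hence $F_1\le(1+\frac\eta{2\kappa})^{-1/2}F_2\le(1-\frac\eta{8\kappa})F_2$. Also $\Sigma_X-K_2\succeq\eta\Sigma_X$ and $\Sigma_Y-L_2\succeq\eta\Sigma_Y$, so $F_2\ge\eta\bar F$. As $\eta^2/(8\kappa)=2\epsilon$, these bounds give

$$F_2\ge F_0+\tfrac12\sum_{i\le k}\sigma_i+2\epsilon\bar F.\tag{11}$$

The cost in information is $\frac k2\log2-\frac d2\log(1-\eta)\le k$, so

$$g(\Sigma_X)-g(K_2)\le R+k,\qquad g(\Sigma_Y)-g(L_2)\le R+R_c+k.\tag{12}$$

**Step 2: joining two test channels.** Take aligned factors $B_X,B_Y$ of $\Sigma_X-K_2$ and $\Sigma_Y-L_2$. Apply Lemma A.4 to $(\Sigma_X,B_X)$ and to $(\Sigma_Y,B_Y)$. Join the two couplings into a Markov chain $\tilde X\leftrightarrow W\leftrightarrow\tilde Y$. By (i),

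$$\operatorname{Cov}(\tilde X-B_XW)=K_2\preceq(1-\eta)K,\tag{13}$$

and the vectors $\zeta_X,\zeta_Y$ from (iii) are uncorrelated with $W$. Hence

$$\mathbb E\langle\tilde X,\tilde Y\rangle=F_2+\mathbb E\,\zeta_X^\top K_2^{1/2}L_2^{1/2}\zeta_Y .$$

Take a singular value decomposition $K_2^{1/2}L_2^{1/2}=\sum_i\sigma_i'x_iy_i^\top$, in decreasing order. Both $K_2^{1/2}K^{-1/2}$ and $L^{-1/2}L_2^{1/2}$ are contractions, so $\sigma_i'\le\sigma_i$. The last expectation has absolute value at most $\sum_i\sigma_i'w_i$, where

$$w_i=\tfrac12\mathbb E\big[\langle x_i,\zeta_X\rangle^2+\langle y_i,\zeta_Y\rangle^2\big].$$

By (iii), $w_i\le1/16$ and $\sum_iw_i\le k/16$. Thus $\sum_i\sigma_i'w_i\le\frac1{16}\sum_{i\le k}\sigma_i$, and (11) gives

$$\mathbb E\langle\tilde X,\tilde Y\rangle\ge F_0+2\epsilon\bar F.\tag{14}$$

**Step 3: a random codebook.** Let $m=\lceil e^R(2d\kappa)^{c_1}\rceil$ and $m_c=\lfloor e^{R_c}\rfloor\ge e^{R_c}/2$. Let $\mathcal B$ be an $m\times m_c$ array of independent $\mathcal N(0,I_d)$ vectors. Choose an independent uniform position $(J,U)$, and let $W$ be the entry at that position. Generate $\tilde X$ and $\tilde Y$ from $W$ as in Step 2. Averaged over $\mathcal B$, the triple has the law from that step.

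Consider a channel with information density $\imath$, fed with a uniformly chosen word among $m'$ independent codewords. Relative to the nominal output law, the output density is the average of the $m'$ likelihood ratios. Each unselected codeword contributes a ratio of conditional mean one. By Jensen's inequality, the expected divergence from the nominal law is at most

$$\mathbb E\log(1+e^{\imath}/m')\le\theta^{-1}(m')^{-\theta}\,\mathbb E\,e^{\theta\imath}.$$

Apply this to $\tilde X$ with $m'=m$, and to $\tilde Y$ with $m'=mm_c$. By Lemma A.4(ii) and (12), both bounds are at most $2\theta^{-1}(2d)^{c_0}e^{\theta k}(2d\kappa)^{-\theta c_1}$. Since $k=O(\log(2d))$, a large enough absolute constant $c_1$ ensures

$$\mathbb E\,D_{\rm KL}(p_{\tilde X|\mathcal B,U}\|p_X)\le\epsilon^2/2,\qquad\mathbb E\,D_{\rm KL}(p_{\tilde Y|\mathcal B}\|p_Y)\le\epsilon^2/2 .$$

**Step 4: making the marginals exact.** Given $(\mathcal B,U)$, draw $X\sim p_X$ from $\tilde X$ by an optimal coupling in whitened coordinates. Given $\mathcal B$, draw $Y\sim p_Y$ from $\tilde Y$ in the same way, with independent randomness. These couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Talagrand's inequality gives

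$$\mathbb E\|\Sigma_X^{-1/2}(X-\tilde X)\|^2\le\epsilon^2,\qquad\mathbb E\|\Sigma_Y^{-1/2}(Y-\tilde Y)\|^2\le\epsilon^2 .$$

Conditionally on each codebook,

$$X\sim p_X\text{ is independent of the uniform }U,\qquad Y\sim p_Y,\qquad X\leftrightarrow(J,U)\leftrightarrow Y.\tag{15}$$

For every vector $v$, (13) and $\Sigma_X\preceq\kappa K$ give

$$\big(\mathbb E\langle v,X-B_XW\rangle^2\big)^{1/2}\le\big(\sqrt{1-\eta}+\epsilon\sqrt\kappa\big)\sqrt{v^\top Kv}\le\sqrt{v^\top Kv}.$$

By the Cauchy-Schwarz inequality, both $|\mathbb E\langle X-\tilde X,Y\rangle|$ and $|\mathbb E\langle\tilde X,Y-\tilde Y\rangle|$ are at most $\epsilon\sqrt{\operatorname{tr}\Sigma_X\Sigma_Y}\le\epsilon\bar F$. Together with (14), this yields

$$\mathbb E\,(X-B_XW)(X-B_XW)^\top\preceq K,\qquad\mathbb E\langle X,Y\rangle\ge F_0.\tag{16}$$

**Step 5: fixing the codebooks.** The left sides of (16) consist of $d(d+1)/2+1$ real numbers, each averaged over $\mathcal B$. The mean of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem, some mixture of at most $d^2+2$ fixed codebooks has the same averages.

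Let $Q$ be the index in this mixture, and put $Z=(Q,J)$ and $T=(Z,U)$. By (15), $X\sim p_X$ is independent of $U$, so the conditional law $p_{Z|X,U}$ is a valid encoder. We also retain $Y\sim p_Y$ and $X\leftrightarrow T\leftrightarrow Y$. Since $W$ is now a function of $T$, (16) gives both hypotheses of Lemma A.3. The decoder of that lemma meets the distortion, perception and classification requirements. Finally, $Z$ takes at most $(d^2+2)m\le e^R(2d\kappa)^c$ values for an absolute $c$, and $H(U)=\log m_c\le R_c$. □

### A.4 PROOF OF PROPOSITION 1

*Proof.* Put $v=e^{-2r}$. Concavity and the arithmetic-geometric mean inequality show that $(K,L)=(vI,0)$ minimizes (1). So $D^{(G)}=2d-2d\sqrt{1-v}$. For a code with at most this distortion, let $\hat X=\mathbb E[X|Z,U]$. The Cauchy-Schwarz inequality gives $\mathbb E\|\hat X\|^2\ge d(1-v)$, that is, $\mathbb E\|X-\hat X\|^2\le dv$.

Assume $H(Z|U)<\infty$. Let $q(x|z,u)$ be the density of $\mathcal N(\hat X(z,u),vI)$, and set

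$$\ell=\log\frac{p(Z|U)\,q(X|Z,U)}{p_X(X)}.$$

Evaluating the Gaussian densities gives $-\mathbb E\ell\le H(Z|U)-R$.

Consider the reference law $p_U\,p_{Z|U}\,q$. Under it, given $(Z,U)$, the variable $\ell$ is a constant minus $(1-v)/2$ times a noncentral $\chi^2_d$ variable. The characteristic function of that variable has modulus at most $(1+4t^2)^{-d/4}$. By Fourier inversion, $\ell$ has a density bounded by $\beta=O_r(d^{-1/2})$ under the reference law.

Since $p(z|x,u)\le1$, the true law is at most $e^{-\ell}$ times the reference law. Hence $\Pr(\ell>y)\le\beta e^{-y}$ for all $y$, and $\mathbb E\ell\le\log\beta+1$. The claim follows. □

### A.5 PROOF OF THEOREM 3

*Proof.* Appendix A.2 shows $D_n\ge D^{(G)}$. If $(K,L)$ minimizes (1), then $(I_n\otimes K,I_n\otimes L)$ is feasible for the block problem. It has the same $\kappa$ and objective $n\Phi_P(K,L)$. Theorem 2 in dimension $nd$ completes the proof of (3).

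As $\epsilon\downarrow0$, the compact feasible sets at rates $R+\epsilon$ decrease to the feasible set at rate $R$. So $D^{(G)}$ is right-continuous in $R$, including where it is infinite. It follows that $D^{(\infty)}=D^{(G)}$.

Since $h(S_j^n|\hat Y^n)\le\sum_ih(S_{j,i}|\hat Y_i)$, we have $D^{(\infty)}\le D^{(\infty)}_{\rm let}$. Taking $n=1$ gives $D^{(\infty)}_{\rm let}\le D$.

For $R_c=\infty$, apply strong functional representation to $n$ independent copies of the pair $(X,W)$ in Case 1 of Appendix A.3. The rate per letter is at most $R+(\log(1+nR)+4)/n$. Apply the decoder of Lemma A.3 to each $W_i$ separately. The outputs are i.i.d., and each meets the distortion, perception and classification bounds. Thus $D^{(\infty)}_{\rm let}\le D^{(G)}$. □

### A.6 PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* (a) The objective is increasing in $K$ and $L$. The classification loss $h(S)+\frac12\log(1-\gamma+\gamma K/\sigma_X^2)$ is increasing in $K$. So it suffices to evaluate both at $K=\sigma_X^2e^{-2R}$ and $L=\sigma_Y^2e^{-2(R+R_c)}$.

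(b) Take $L=0$. The label constraint reads $K_{11}\le1-(1-e^{2(C-h(S))})/\gamma$. The program is convex and invariant under sign changes of the coordinates. Averaging over these changes lets us take $K=\operatorname{diag}(e^{-2r_i})$, with $r_i\ge0$ and $\sum r_i\le R$. This is feasible exactly when $a\ge e^{-2R}$. The function $r\mapsto\sqrt{1-e^{-2r}}$ is increasing and concave. The optimum therefore has $e^{-2r_1}=a$ and splits the remaining rate equally.

(c) Write $\Sigma_X^{1/2}\Sigma_Y^{1/2}=O\Delta O'^\top$ with $\Delta=\operatorname{diag}(\lambda_i)$, and let $M=\Delta^{1/2}O^\top\Sigma_X^{-1/2}$. Then $M\Sigma_XM^\top=M^{-\top}\Sigma_YM^{-1}=\Delta$. Applying these congruences to $K$ and $L$ as well preserves the determinant ratios and the value of $F$. Averaging over sign changes makes both matrices diagonal, which gives the formula. □

*Proof of Corollary 2.* Let $\mu_Y,\Sigma_Y$ denote the mean and covariance of $Y$. Apply Lemma A.2 with $W=Y$ to obtain $K\preceq\Lambda$. By (4), $\mathbb E\|X-Y\|^2\ge\tau(\Lambda,0)\ge\tau(K,0)$.

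Now use the Gaussian construction in Case 1 of Appendix A.3, and put $Y_G=\mu_Y+B'W$. Its distortion is $\tau(K,0)$. Since $B'$ is invertible, $I(X;Y_G)=g(\Sigma_X)-g(K)\le I(X;Y)$ and $h(S_j|Y_G)=g_j(K)\le h(S_j|Y)$. □
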